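# Short Proofs of the Error Bounds for Quasi-Monte Carlo Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Sun and Huang (2024) proved two main theorems on quasi-Monte Carlo (QMC) features. The first says that $M$ Halton features approximate the Gaussian and related kernels with uniform error $O((\log M)^{2d+1}/M)$. The second says that about $n^{1/(2r+1)}$ features preserve the learning rate of kernel ridge regression. We give short, self-contained proofs of both. The first follows from one application of Fubini's theorem to a sliding box, with no use of Hardy–Krause variation or of boundary avoidance. The second follows from the normal equations and the concentration of one sample mean, with no operator Bernstein inequality. Both arguments prove slightly more than the original statements.

## 1. Introduction

Many kernels on a set $\mathcal X\subset\mathbb R^d$ are averages of rank-one kernels:

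$$K(\mathbf x,\mathbf x')=\int_\Omega\psi(\mathbf x,\omega)\psi(\mathbf x',\omega)\,\mathrm d\omega, \tag{1}$$

where $\Omega$ is the open or closed unit cube in $\mathbb R^p$ and $\psi$ is measurable. Choosing points $\omega_1,\dots,\omega_M\in\Omega$ gives the approximation

$$K_M(\mathbf x,\mathbf x')=\boldsymbol\phi(\mathbf x)^\top\boldsymbol\phi(\mathbf x'),\qquad \boldsymbol\phi(\mathbf x)=M^{-1/2}\big(\psi(\mathbf x,\omega_i)\big)_{i=1}^M, \tag{2}$$

which turns a kernel method into a linear method in $\mathbb R^M$. Independent uniform points give the random features of Rahimi & Recht (2007), whose error has order $M^{-1/2}$.

Huang et al. (2024, Theorem 2.2) showed that Halton points reduce the error to order $(\log M)^{2d+1}/M$ for a class of shift invariant kernels. They then showed (their Theorem 3.2) that with such accuracy, about $n^{1/(2r+1)}$ features give ridge regression an excess risk of order $n^{-2r/(2r+1)}$. Here $n$ is the sample size and $r\in[1/2,1]$ measures the smoothness of the target.

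**Our contributions:** We reprove both theorems in full (Theorems 2.1 and 3.1). Each proof rests on one observation.

1. A plane wave is an eigenfunction of the moving average over a box. Its integration error is therefore controlled directly by the errors on boxes.
2. The regularization parameter in the theorem is at least of order $n^{-1/2}$. At that scale, it suffices to control the sample covariance matrix in the Frobenius norm.

No lemma from the literature on QMC or kernel learning is assumed. We need two classical inequalities, Halton's discrepancy bound and a Bernstein inequality for vectors, and we include a short proof of each. The original proofs quote both.

### 1.1. Discrepancy and the Halton Sequence

A *box* is a product of intervals, each of which may or may not contain its endpoints. The *discrepancy* of $\omega_1,\dots,\omega_M\in(0,1)^p$ is

$$\mathcal D:=\sup_{\text{boxes }J\subset(0,1)^p}\left|\frac{\#\{i:\omega_i\in J\}}{M}-\mathrm{Vol}(J)\right|.$$

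It is at most $2^p$ times the star discrepancy.

If $i=\sum_{k\ge0}a_kq^k$ in base $q$, put $h_q(i)=\sum_{k\ge0}a_kq^{-k-1}$. The *Halton sequence* is $\mathbf h_i=(h_{q_1}(i),\dots,h_{q_p}(i))$, $i\ge1$, where $q_1,\dots,q_p$ are the first $p$ primes. The only property of it that we use is the following (see Appendix A.1).

**Lemma 1.1** (Halton, 1960)**.** *For $M\ge2$, the points $\mathbf h_1,\dots,\mathbf h_M$ satisfy $\mathcal D\le 2^pq_1\cdots q_p\,\lceil\log_2M\rceil^p/M$.*

### 1.2. Related Literature

Avron et al. (2016) observed that the integrand behind Fourier features has infinite variation, so that the Koksma–Hlawka inequality gives no bound. Huang et al. (2024) overcame this with the low variation extension and the boundary avoidance theorem of Owen (2006). Huang & Huang (2025) extended the results to randomized QMC points.

Truncating after the quantile transform, as we do, is the idea of the projection method of Ouyang et al. (2023). They apply the Koksma–Hlawka inequality to a smoothly projected integrand, and the factor $(\log M)^{d/2}$ for Gaussian tails already appears in their bounds. The convolution identity that we use in place of that inequality is familiar from the Fourier method in discrepancy theory (Beck & Chen, 1987). The closest use known to us is by Brandolini et al. (2013), who also restrict the error measure to a set and test it on translated boxes.

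For ridge regression, Huang et al. (2024) adapt the analysis of Rudi & Rosasco (2017). We keep, in shortened form, their orthogonality argument and their resolvent identity. For the sampling error we return to two older ideas from the analysis of exact kernel methods: centering the normal equations at the population solution (Smale & Zhou, 2007), and using Hilbert–Schmidt concentration when $\lambda\gtrsim n^{-1/2}$ (Bauer et al., 2007). Mourtada & Rosasco (2022) give a different elementary analysis of ridge regression. Their bound holds in expectation for a well-specified model and does not give the faster rates for $r>1/2$.

### 1.3. Organization

Section 2 states the kernel approximation bound, and Section 3 the excess risk bound. Appendix A proves the two classical inequalities. Appendices B and C prove the theorems.

## 2. Approximating Shift Invariant Kernels with QMC

Let $K(\mathbf x,\mathbf x')=\int\cos((\mathbf x-\mathbf x')^\top\mathbf w)\,\mathrm d\mu(\mathbf w)$, where $\mu$ is a symmetric probability measure on $\mathbb R^d$ with independent coordinates. Write $\Phi_j^{-1}$ for the quantile function of the $j$-th coordinate, and $\boldsymbol\Phi^{-1}(\mathbf t)=(\Phi_j^{-1}(t_j))_{j=1}^d$. For $\omega=(\mathbf t,b)\in(0,1)^{d+1}$, the Fourier feature is

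$$\psi(\mathbf x,\omega)=\sqrt2\cos(\mathbf x^\top\mathbf w+2\pi b),\qquad \mathbf w=\boldsymbol\Phi^{-1}(\mathbf t).$$

Representation (1) holds because

$$\psi(\mathbf x,\omega)\psi(\mathbf x',\omega)=\cos\big((\mathbf x-\mathbf x')^\top\mathbf w\big)+\cos\big((\mathbf x+\mathbf x')^\top\mathbf w+4\pi b\big). \tag{3}$$

We work under QMC Condition 1 of Huang et al. (2024), which covers the Gaussian and Cauchy kernels.

**QMC Condition.** The set $\mathcal X$ is compact, and there are constants $C_j>0$ with $(\Phi_j^{-1})'(t)\le C_j/\min(t,1-t)$ for $0<t<1$ and $1\le j\le d$.

**Theorem 2.1** (Huang et al., 2024, Theorem 2.2)**.** *Let the QMC Condition hold and let $\omega_i=\mathbf h_i$. There is a constant $C$, determined by $\mathcal X$ and $K$, such that for all $M\ge2$,*

$$\sup_{\mathbf x,\mathbf x'\in\mathcal X}|K_M(\mathbf x,\mathbf x')-K(\mathbf x,\mathbf x')|\le\frac{C(\log M)^{2d+1}}{M}.$$

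The theorem is the case $T\asymp\log M$ of the next inequality. Both are proved in Appendix B.

**Proposition 2.2.** *Let $\mathcal X$ be bounded and put $\rho=\max\{4\pi,\,2\sup_{\mathbf x\in\mathcal X}\|\mathbf x\|_\infty\}$. For any points in $(0,1)^{d+1}$ with discrepancy $\mathcal D$, and any $T>0$,*

$$\sup_{\mathcal X\times\mathcal X}|K_M-K|\le2\mathcal D\big[(2+\rho)(2+2\rho T)^d+1\big]+4\mu(\|\mathbf w\|_\infty>T).$$

*Remark 2.3 (On the proof).* The original proof bounds all mixed derivatives of (3), extends the integrand from a subcube, and estimates both the variation and the $L^1$ error of the extension. It then invokes the Koksma–Hlawka inequality and Owen's theorem that Halton points avoid the boundary. Here identity (6) handles the subcube. The points outside it need no separate theorem, because the integrand is bounded and the discrepancy already limits their number.

*Remark 2.4 (Further consequences).* For the Gaussian kernel, $\mu=N(\mathbf 0,\gamma^2\mathbf I_d)$, and $T=\gamma\sqrt{2\log M}$ makes the tail probability at most $2d/M$. The exponent $2d+1$ in Theorem 2.1 then improves to $3d/2+1$. Under the QMC Condition, any points with $\mathcal D=O((\log M)^d/M)$ give the exponent $2d$. This recovers the bound of Huang & Huang (2025, Theorem 2.11) for scrambled nets.

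## 3. Application to Kernel Ridge Regression

### 3.1. The Estimator

Now let $K$ be any kernel of the form (1), with reproducing kernel Hilbert space $\mathcal H$. Let $(\mathbf x_i,y_i)_{i=1}^n$ be independent copies of $(\mathbf X,Y)$. The risk is $\mathcal E(f)=\mathbb E(Y-f(\mathbf X))^2$, and the integral operator on $L^2(P_{\mathbf X})$ is $Lf(\mathbf x)=\mathbb E[K(\mathbf x,\mathbf X)f(\mathbf X)]$. Ridge regression with the features (2) returns $\hat f_{\lambda,M}=\hat\theta^\top\boldsymbol\phi$, where

$$(\hat\Sigma+\lambda)\hat\theta=\frac1n\sum_{i=1}^ny_i\boldsymbol\phi(\mathbf x_i),\qquad\hat\Sigma=\frac1n\sum_{i=1}^n\boldsymbol\phi(\mathbf x_i)\boldsymbol\phi(\mathbf x_i)^\top. \tag{4}$$

### 3.2. The Excess Risk Bound

The conditions below are those of Huang et al. (2024), except that we do not need $K$ to be continuous or $P_{\mathbf X}$ to have full support. All constants are positive.

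**KRR Condition 1.** (i) $|\psi|\le\kappa$, and $\omega\mapsto\psi(\cdot,\omega)$ is continuous from $\Omega$ into $L^2(P_{\mathbf X})$. (ii) $\sup_{\mathcal X\times\mathcal X}|K_M-K|\le C(\log M)^a/M$.

**KRR Condition 2.** $\mathbb E[|Y|^k\mid\mathbf X]\le\frac12k!\,\sigma^2D^{k-2}$ for every integer $k\ge2$.

**KRR Condition 3.** The risk has a minimizer $f_{\mathcal H}$ over $\mathcal H$, and $f_{\mathcal H}=L^rg$ with $r\in[1/2,1]$ and $\|g\|_{L^2(P_{\mathbf X})}\le R$.

Define

$$\eta=C(1+a)^a,\qquad\beta=\kappa(\sigma+D)+\kappa^2+\sqrt{1+\eta}\,\kappa^{2r+1}R.$$

The following theorem is proved in Appendix C.

**Theorem 3.1.** *Let KRR Conditions 1–3 hold, let $\lambda=\tilde Cn^{-\frac1{2r+1}}\in(0,e^{-1}]$, and let $M\ge\log^a(1/\lambda)/\lambda$. If $\delta\in(0,1]$ and $n\ge\log(6/\delta)$, then with probability at least $1-\delta$,*

$$\mathcal E(\hat f_{\lambda,M})-\inf_{f\in\mathcal H}\mathcal E(f)\le C_1\,n^{-\frac{2r}{2r+1}}\log^{3/2}\frac6\delta,$$

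*where $C_1=2(1+\eta)^2R^2\tilde C^{2r}+32\beta^2\tilde C^{-1}(1+4\beta/\tilde C)$.*

*Remark 3.2 (On the statement).* Theorem 3.2 of Huang et al. (2024) has the factor $\log^2(6/\delta)$ and requires $n$ to be at least of order $(\log(1/\delta))^{1+1/(2r)}$. Since $\log(6/\delta)>1$, it follows from Theorem 3.1. Our constant $C_1$ differs from theirs but depends on the same parameters.

*Remark 3.3 (On the proof).* The original proof splits the error into five terms and uses three concentration bounds, one of them an operator Bernstein inequality. It also needs the identification of $\mathcal H$ with the range of $L^{1/2}$. Our proof has two terms and one concentration bound. The shortcut relies on $\lambda\gtrsim n^{-1/2}$, which holds throughout the range of the theorem. It would not give the capacity-dependent rates of Rudi & Rosasco (2017) that require smaller $\lambda$.

## A. Two Classical Inequalities

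Nothing in this appendix is new. It is included to make the paper self-contained.

### A.1. Proof of Lemma 1.1

Call $[lq^{-k},(l+1)q^{-k})\subset[0,1)$, with $l$ an integer, a *cell* of level $k$ in base $q$. The number $h_q(i)$ lies in a given such cell exactly when $i$ lies in one residue class modulo $q^k$. Let $J$ be a product of cells in the bases $q_1,\dots,q_p$. By the Chinese remainder theorem, $\mathbf h_i\in J$ exactly when $i$ lies in one residue class modulo $1/\mathrm{Vol}(J)$. Hence

$$\big|\#\{i\le M:\mathbf h_i\in J\}-M\,\mathrm{Vol}(J)\big|\le1. \tag{5}$$

If $\mathrm{Vol}(J)\le1/M$, then (5) also holds for every box inside $J$, since both terms lie in $[0,1]$.

Let $m=\lceil\log_2M\rceil$. An interval in $(0,1)$ splits into maximal cells of levels $1,\dots,m$, at most $2(q-1)$ per level, and at most two remainders, each inside a cell of level $m$. This makes at most $2qm$ pieces. Since $q^{-m}\le 1/M$, every box splits into at most $\prod_j(2q_jm)$ boxes satisfying (5). □

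### A.2. A Bernstein Inequality for Vectors

The next lemma is a variant of the inequality of Pinelis & Sakhanenko (1986). The use of $\cosh$ comes from that work and from Pinelis (1994).

**Lemma A.1.** *Let $\bar Z$ be the mean of independent copies $Z_1,\dots,Z_n$ of a random vector $Z$ in a Euclidean space, with $\mathbb E\cosh(\|Z\|/\beta)\le2$ for some $\beta>0$. For $0<\ell\le n$,*

$$\mathbb P\big(\|\bar Z-\mathbb EZ\|>4\beta\sqrt{\ell/n}\big)\le2e^{-\ell}.$$

*Proof.* The convex function $F(z)=\cosh\|z\|$ satisfies

$$\tfrac12\big(F(x+z)+F(x-z)\big)\le F(x)F(z).$$

Indeed, $s\mapsto\cosh\sqrt s$ is convex, so for fixed $\|x\|$ and $\|z\|$ the left side increases with $|\langle x,z\rangle|$, and equality holds for parallel vectors.

Put $t=\sqrt{\ell/n}\le1$ and $V_i=t(Z_i-Z_i')/(2\beta)$, where the $Z_i'$ are further independent copies of $Z$. Convexity and $\cosh(ts)-1\le t^2(\cosh s-1)$ give $\mathbb EF(V_i)\le\mathbb EF(tZ/\beta)\le1+t^2$. The $V_i$ are independent and symmetric, so Jensen's inequality and the display above give

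$$\mathbb EF\Big(\frac{tn}{2\beta}(\bar Z-\mathbb EZ)\Big)\le\mathbb EF\Big(\sum_iV_i\Big)\le\prod_i\mathbb EF(V_i)\le e^{\ell}.$$

Apply Markov's inequality at the level $\cosh(2\ell)\ge e^{2\ell}/2$. □

## B. Proofs for Section 2

### B.1. Proof of Proposition 2.2

Let $P$ and $P_M$ be the images of the uniform measure and of the empirical measure of the points under $(\mathbf t,b)\mapsto(\boldsymbol\Phi^{-1}(\mathbf t),b)$. Put $\nu=P_M-P$. The map acts monotonically on each coordinate, so the preimage of a box is a box. Thus $|\nu(J)|\le\mathcal D$ for every box $J\subset\mathbb R^{d+1}$.

By (3), $K_M(\mathbf x,\mathbf x')-K(\mathbf x,\mathbf x')$ is the sum of the real parts of two integrals $\int e^{\mathrm i\mathbf z^\top\mathbf u}\,\mathrm d\nu(\mathbf u)$ with $\|\mathbf z\|_\infty\le\rho$. We bound such an integral inside and outside the box $Q=[-T,T]^d\times[0,1]$.

**Inside $Q$:** Let $B=[-1/\rho,1/\rho]^{d+1}$. Integrate $e^{\mathrm i\mathbf z^\top\mathbf s}$ against $\mathrm d\mathbf s\,\mathrm d\nu(\mathbf u)$ over $\{\mathbf u\in Q,\ \mathbf s\in\mathbf u+B\}$ in the two possible orders. This gives

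$$\int_Be^{\mathrm i\mathbf z^\top\mathbf s}\,\mathrm d\mathbf s\cdot\int_Qe^{\mathrm i\mathbf z^\top\mathbf u}\,\mathrm d\nu(\mathbf u)=\int_{Q+B}e^{\mathrm i\mathbf z^\top\mathbf s}\,\nu\big(Q\cap(\mathbf s-B)\big)\,\mathrm d\mathbf s. \tag{6}$$

The first factor is $\prod_j\int_{-1/\rho}^{1/\rho}\cos(z_js)\,\mathrm ds\ge\rho^{-(d+1)}$, since $\cos\ge1/2$ on $[-1,1]$. Each set $Q\cap(\mathbf s-B)$ is a box. Therefore

$$\Big|\int_Qe^{\mathrm i\mathbf z^\top\mathbf u}\,\mathrm d\nu(\mathbf u)\Big|\le\rho^{d+1}\,\mathrm{Vol}(Q+B)\,\mathcal D=(2+\rho)(2+2\rho T)^d\,\mathcal D.$$

**Outside $Q$:** The integrand has modulus one, so this part contributes at most

$$P_M(Q^c)+P(Q^c)=2P(Q^c)-\nu(Q)\le2\mu(\|\mathbf w\|_\infty>T)+\mathcal D.$$

Adding the two bounds and doubling proves the proposition. □

### B.2. Proof of Theorem 2.1

By symmetry, $\Phi_j^{-1}(1/2)=0$. Integrating the QMC Condition from $1/2$ gives $|\Phi_j^{-1}(t)|\le C_j\log M$ whenever $\min(t,1-t)\ge1/(2M)$. So for $T=(\max_jC_j)\log M$ we have $\mu(\|\mathbf w\|_\infty>T)\le d/M$. Insert this bound and Lemma 1.1, with $p=d+1$, into Proposition 2.2. □

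## C. Proof of Theorem 3.1

Norms and inner products of functions are those of $L^2(P_{\mathbf X})$. Define $S:\mathbb R^M\to L^2(P_{\mathbf X})$ by $Sv=v^\top\boldsymbol\phi$. Then $L_M:=SS^*$ is the integral operator with kernel $K_M$, and $\Sigma:=S^*S=\mathbb E\hat\Sigma$. Both $L$ and $L_M$ are nonnegative. Since $|\psi|\le\kappa$, we have $\|\boldsymbol\phi(\mathbf x)\|\le\kappa$ and $\|L\|\le\kappa^2$.

The number of features enters only once. With $s=(\lambda M)^{1/a}\ge\log(1/\lambda)$, we have $\log M=\log(1/\lambda)+a\log s\le(1+a)s$. Hence

$$\|L-L_M\|\le\sup|K-K_M|\le C(1+a)^as^a/M=\eta\lambda. \tag{7}$$

**The excess risk as a distance:** Since $f_{\mathcal H}$ minimizes the risk over the linear space $\mathcal H$, the residual $e=Y-f_{\mathcal H}(\mathbf X)$ is orthogonal to $f(\mathbf X)$ for every $f\in\mathcal H$. This includes $f=K(\cdot,\mathbf x')$. For an independent copy $(\mathbf X',e')$, (1) and Fubini's theorem give

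$$\int_\Omega\big(\mathbb E[e\,\psi(\mathbf X,\omega)]\big)^2\,\mathrm d\omega=\mathbb E[e\,e'K(\mathbf X,\mathbf X')]=0.$$

The integrand is continuous by KRR Condition 1(i), so it vanishes everywhere. Thus $\mathbb E[e\,\boldsymbol\phi(\mathbf X)]=0$, and Pythagoras' theorem yields

$$\mathcal E(\hat f_{\lambda,M})-\mathcal E(f_{\mathcal H})=\|S\hat\theta-f_{\mathcal H}\|^2. \tag{8}$$

**Bound for the bias:** Put $u=(L_M+\lambda)^{-1}f_{\mathcal H}$ and $\theta=S^*u$. Then $f_{\mathcal H}-S\theta=\lambda u$, and so

$$\mathbb E\big[(Y-\theta^\top\boldsymbol\phi(\mathbf X))\boldsymbol\phi(\mathbf X)\big]=S^*(f_{\mathcal H}-S\theta)=\lambda\theta. \tag{9}$$

The function $u_0=(L+\lambda)^{-1}L^rg$ has norm at most $R\lambda^{r-1}$, because $x^r/(x+\lambda)\le\lambda^{r-1}$ for $x\ge0$. Since $u=u_0+(L_M+\lambda)^{-1}(L-L_M)u_0$, (7) gives

$$\|S\theta-f_{\mathcal H}\|=\lambda\|u\|\le(1+\eta)R\lambda^r. \tag{10}$$

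We also need a bound on $\theta$. Let $q=\langle u,f_{\mathcal H}\rangle=\|\theta\|^2+\lambda\|u\|^2$. By (7), $\langle u,Lu\rangle\le\|\theta\|^2+\eta\lambda\|u\|^2\le(1+\eta)q$. Therefore $q=\langle L^{1/2}u,L^{r-1/2}g\rangle\le\sqrt{(1+\eta)q}\,\kappa^{2r-1}R$, and

$$\|\theta\|\le\sqrt q\le\sqrt{1+\eta}\,\kappa^{2r-1}R. \tag{11}$$

**Bound for the variance:** Consider the random vector

$$Z=\Big((Y-\theta^\top\boldsymbol\phi(\mathbf X))\boldsymbol\phi(\mathbf X),\ \boldsymbol\phi(\mathbf X)\boldsymbol\phi(\mathbf X)^\top\Big)\in\mathbb R^{M+M^2},$$

and let $\bar Z$ be its mean over the sample. With $v=\hat\theta-\theta$, equations (4) and (9) say that

$$\bar Z-\mathbb EZ=\big((\hat\Sigma+\lambda)v,\ \hat\Sigma-\Sigma\big). \tag{12}$$

We have $\|Z\|\le\kappa|Y|+\kappa^2\|\theta\|+\kappa^2$. By (11) and the definition of $\beta$, the ratio $\|Z\|/\beta$ is at most a fixed convex combination of $|Y|/(\sigma+D)$ and $1$. Now $\cosh1<2$, and KRR Condition 2 gives

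$$\mathbb E\cosh\frac{Y}{\sigma+D}\le1+\frac{\sigma^2}2\sum_{k\ge1}\frac{D^{2k-2}}{(\sigma+D)^{2k}}\le\frac32.$$

Hence $\mathbb E\cosh(\|Z\|/\beta)\le2$ by convexity.

Apply Lemma A.1 with $\ell=\log(6/\delta)$. With probability at least $1-\delta$, both components of (12) have Euclidean norm at most $\varepsilon:=4\beta\sqrt{\ell/n}$. On this event,

$$v^\top\hat\Sigma v+\lambda\|v\|^2\le\varepsilon\|v\|,$$

so $\|v\|\le\varepsilon/\lambda$ and $v^\top\hat\Sigma v\le\varepsilon^2/\lambda$. Consequently

$$\|S\hat\theta-S\theta\|^2=v^\top\Sigma v\le v^\top\hat\Sigma v+\varepsilon\|v\|^2\le\frac{\varepsilon^2}\lambda\Big(1+\frac\varepsilon\lambda\Big). \tag{13}$$

**Conclusion:** Since $r\ge1/2$, we have $\lambda\ge\tilde Cn^{-1/2}$, and so $\varepsilon/\lambda\le4\beta\sqrt\ell/\tilde C$. By (8), (10), (13) and $\ell\ge1$,

$$\mathcal E(\hat f_{\lambda,M})-\mathcal E(f_{\mathcal H})\le2(1+\eta)^2R^2\lambda^{2r}+\frac{32\beta^2\ell}{n\lambda}\Big(1+\frac{4\beta\sqrt\ell}{\tilde C}\Big)\le C_1\,n^{-\frac{2r}{2r+1}}\,\ell^{3/2}.\qquad\square$$
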